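# Input-to-State Stability and Long-Run Performance of Self-Triggered Adaptive MPC: A Randomized Min-Max Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we design a self-triggered adaptive min-max model predictive controller for constrained discrete-time nonlinear systems with time-varying parameters and bounded additive disturbances. For this problem, Zhang, Liu and Shi obtained input-to-state practical stability at triggering instants. Under the same standard terminal conditions, with the needed regularity made explicit, our controller is recursively feasible and input-to-state stable (ISS) at every instant.

If the uncertainty cannot observe the sampling instants, a version with growing horizons is also self-tuning, without any excitation assumption. Almost surely, its long-run cost of regulation and sampling is at most the best worst-case cost of deterministic controllers that meet the same robust specification and know the limit set of the uncertainty up to an arbitrarily small tolerance.

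The scheduler is randomized, and a scalar example proves that no deterministic controller has this property in general. For a fixed horizon and finitely many candidate models, the expected excess cost over $T$ steps is $O(\sqrt T)$, and this order is sharp. We also bound the cost of requiring ISS. Efficient computation is not claimed.

## I. Introduction

When a feedback loop is closed over a network, each measurement consumes a shared resource. Self-triggered control economizes on this resource by fixing the time of the next measurement whenever one is taken [1]. The controller then learns nothing between samples, which matters especially when it must also adapt to an unknown plant.

Min-max model predictive control (MPC) enforces constraints despite bounded uncertainty. With the usual cost it is in general only input-to-state practically stable (ISpS), so an offset may remain after the disturbance has vanished [2], [3]. Under periodic sampling, ISS can be recovered by a dual-mode law [3] or by subtracting a disturbance term from the stage cost [4], [5].

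Liu et al. [6] combined min-max MPC with self-triggering, and Sun et al. [7] bounded the loss of a robust self-triggered scheme relative to nominal periodic MPC. The closest work to ours is by Zhang, Liu and Shi [8], who added set-membership estimation and established recursive feasibility and ISpS at triggering instants. Other nonlinear adaptive schemes measure the state at every step. They guarantee a finite $\ell_2$ gain [9], ISpS with an average cost bound [10], energy bounds under soft state constraints [11], or finitely many violations of an objective [12]. Also with full measurements, Sokolov [13] matches the known-plant worst-case performance for classes of linear plants, and Ho [14] solves a scalar minimax adaptive problem exactly.

In this work, we strengthen the main theorem of [8], which has an offset, concerns triggering instants only, and does not quantify the benefit of adaptation. We ask whether one ISS controller can regulate and sample as economically as a controller designed for the uncertainty that actually occurs. We know of no such result for constrained nonlinear self-triggered control. The obstacle is that a wrong model may explain every measurement while the plant performs badly between measurements.

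Under Assumption 1 below, the proposed method has the following features.

1. It is recursively feasible and exponentially ISS at all instants, for every realization (Theorems 1 and 2).
2. If the uncertainty does not observe the sampling instants, a growing-horizon design almost surely attains the min-max cost for arbitrarily small neighborhoods of the limit set of the uncertainty. The comparison is with deterministic controllers meeting the same robust specification. Fixed-horizon versions are also given (Theorem 3).
3. For a sufficiently large ISS gain, the comparison extends, within any given tolerance, to controllers subject only to state, input and terminal constraints. The exception is that costs below the price of sampling at every step may be out of reach (Theorem 4).
4. Randomization, the order $\sqrt T$, and the exception in 3) are each unavoidable in general (Propositions 1 and 2).

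Several ingredients are borrowed. Lemma 2 is the construction of [4], [5]. Keeping a Lyapunov function below an envelope between samples appears in [15]. Preferring the unfalsified model with the best promised performance is the principle of [13], and discarding controllers from a list by their observed behavior goes back to [16], [17]. Paying at random to reveal hidden errors is the idea of apple tasting [18].

Section II formulates the problem and Section III describes the uncertainty estimates. Section IV gives the controller and its analysis, Section V proves the lower bounds, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. A $\mathcal K$-function is continuous, strictly increasing and zero at zero. A $\mathcal{KL}$-function is a $\mathcal K$-function in its first argument and decreases to zero in its second. A supremum over the empty set is $0$.

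## II. Preliminaries and Problem Formulation

We study the plant

$$x_{t+1}=\mathcal F(x_t,u_t,w_t)=f(x_t,u_t)+g(x_t,u_t)v_t+d_t,\tag{1}$$

where $w_t=(v_t,d_t)\in\mathcal W=\mathcal V\times\mathcal D$ collects the unknown parameter and the disturbance. The known maps $f,g$ are continuous and vanish at $(0,0)$. The constraints are $x_t\in\mathcal X$ and $u_t\in\mathcal U$. The sets $\mathcal X,\mathcal U,\mathcal V,\mathcal D$ are compact and contain the origin. As in [8], the parameter obeys a known inclusion $v_{t+1}\in\eta(v_t,\mathcal M)$, which covers constant, rate-bounded and freely varying parameters.

**Definition 1 (Uncertainty).** A finite or infinite sequence in $\mathcal W$ is *admissible* if it obeys the parameter inclusion. For $W\subseteq\mathcal W$, let $\mathbb W_M(W)$ be the set of admissible sequences $(w_0,\dots,w_{M-1})$ with values in $W$. An *uncertainty law* generates an admissible sequence by choosing each $w_t$ as a function of $(x_0,u_0,\dots,x_t,u_t)$.

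A law may thus react to all states and inputs, but is not told when the state is measured. Every fixed admissible sequence is a law. Segments of admissible sequences are admissible.

**Definition 2 (ISS).** The closed loop is ISS on a set $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$\|x_t\|\le\beta(\|x_0\|,t)+\gamma\Big(\sup_{j<t}\|d_j\|\Big)$$

for all $t\ge0$, all $x_0\in\mathcal S$ and all admissible sequences. ISpS allows an additional constant on the right.

At a sampling instant $t_k$, a self-triggered controller uses the measurements received so far to choose $t_{k+1}$ and the inputs $u_{t_k},\dots,u_{t_{k+1}-1}\in\mathcal U$. Here $t_0=0$ and $1\le t_{k+1}-t_k\le H$, where $H$ is the largest permitted interval.

**Definition 3 (Plan).** An *$M$-step plan* is a deterministic self-triggered controller on $[0,M]$ for which $M$ is a sampling instant.

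A plan may use all its past measurements, so it may contain any estimator.

Let $\ell\ge0$ be a continuous stage cost, $\lambda\ge0$ the price of a sample, and $n_T$ the number of sampling instants in $[0,T-1]$. The performance index is

$$C_T=\sum_{t=0}^{T-1}\ell(x_t,u_t)+\lambda n_T.\tag{2}$$

One step costs at most $\bar c=\lambda+\max_{\mathcal X\times\mathcal U}\ell$. Our aim is to satisfy the constraints and an ISS estimate for every admissible sequence, while making $C_T/T$ as small as prior knowledge of the uncertainty would allow.

## III. Parameter Estimation

### A. Set-membership estimation

We allow any deterministic causal estimator whose output at sampling instants satisfies

$$v_t\in\hat{\mathcal V}_t\subseteq\mathcal V.\tag{3}$$

Examples are the exact set of parameters consistent with the measurements, any outer approximation of it within $\mathcal V$, and the trivial choice $\hat{\mathcal V}_t=\mathcal V$. The estimates need not be nested.

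Without excitation these sets need not shrink, and they do not reveal how much of $\mathcal D$ is in use. We therefore enforce the constraints using (3), but optimize the cost over candidate subsets of $\mathcal W$ that may be wrong.

### B. Candidate uncertainty sets

For nonempty $W\subseteq\mathcal W$, write $W^\varepsilon=\{w\in\mathcal W:\operatorname{dist}(w,W)\le\varepsilon\}$.

**Lemma 1.** *For each $\varepsilon>0$ there is a finite family $\mathfrak F_\varepsilon$ of subsets of $\mathcal W$, with $\mathcal W\in\mathfrak F_\varepsilon$, such that every nonempty $W\subseteq\mathcal W$ satisfies*

$$W^{\varepsilon/2}\subseteq W'\subseteq W^\varepsilon\quad\text{for some }W'\in\mathfrak F_\varepsilon.\tag{4}$$

*Proof.* Cover $\mathcal W$ by finitely many of its subsets of diameter at most $\varepsilon/2$, and let $\mathfrak F_\varepsilon$ consist of their nonempty unions. Take for $W'$ the union of those that meet $W^{\varepsilon/2}$. ∎

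## IV. Self-Triggered Adaptive Min-Max MPC

We first state the optimization problem and the scheduler. We then prove feasibility and stability, and finally analyze performance.

### A. Min-max optimization

Fix a terminal set $\mathcal X_f$, a terminal cost $\ell_f$, a $\mathcal K$-function $\alpha$ and an integer $N\ge1$. Let $\mathcal X_0=\mathcal X_f$. Let $\mathcal X_{n+1}$ be the set of $x\in\mathcal X$ for which some $u\in\mathcal U$ gives $\mathcal F(x,u,\mathcal W)\subseteq\mathcal X_n$.

Put $V_0=\ell_f$ on $\mathcal X_f$ and $V_0=+\infty$ elsewhere. For $x\in\mathcal X$ define

$$V_{n+1}(x)=\inf_{u\in\mathcal U}\ \sup_{w=(v,d)\in\mathcal W}\big\{\ell(x,u)-\alpha(\|d\|)+V_n(\mathcal F(x,u,w))\big\},\tag{5}$$

and let $V_{n+1}=+\infty$ outside $\mathcal X$. Write $V=V_N$. A decay rate $\mu\in(0,1)$ and a gain $\Gamma\ge1$ determine the envelope

$$s_0=V(x_0),\qquad s_{t+1}=\mu s_t+\Gamma\alpha(\|d_t\|).\tag{6}$$

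An $M$-step plan is *safe* at $(x,\hat{\mathcal V})$ if, from $x_0=x$ and for every sequence in $\mathbb W_M(\mathcal W)$ with $v_0\in\hat{\mathcal V}$,

$$x_t\in\mathcal X\quad(0\le t<M),\qquad x_M\in\mathcal X_N.\tag{7}$$

It is *stabilizing* if, for the same sequences, it also satisfies

$$\sigma_1\|x_t\|^q\le s_t\quad(0\le t<M),\qquad V(x_M)\le s_M,\tag{8}$$

where $\sigma_1$ and $q$ come from Assumption 1. Condition (8) is imposed on each predicted scenario, so the actual disturbance is never needed. Let $\Pi_M(x,\hat{\mathcal V})$ be the set of stabilizing plans.

The benchmark for a set $W\subseteq\mathcal W$ is

$$J_M(W)=\sup_{x\in\mathcal X_N}\ \inf_{\pi\in\Pi_M(x,\mathcal V)}\ \sup_{\mathbf w\in\mathbb W_M(W)}C_M.\tag{9}$$

This is the best cost guarantee available to a designer who is told $W$ and must meet (7) and (8) robustly. Define $J^\circ_M(W)$ in the same way, with the infimum taken over all safe plans.

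The controller may use an additional terminal weight $h:\mathcal X_N\to[0,\bar h]$, for example $h=0$. Set

$$G=C_M+h(x_M)-h(x_0).\tag{10}$$

We call $r\ge0$ a *level* of $W$ if, for each $x\in\mathcal X_N$, some plan in $\Pi_M(x,\mathcal V)$ achieves $G\le Mr$ on all of $\mathbb W_M(W)$. When $J_M(W)$ is finite, $(J_M(W)+\bar h+1)/M$ is a level.

Given a measured state $x$, an estimate $\hat{\mathcal V}$ and a candidate $W$ with level $r$, the online problem is

$$\inf_{\pi\in\Pi_M(x,\hat{\mathcal V})}\ \sup\{G:\ \mathbf w\in\mathbb W_M(W),\ v_0\in\hat{\mathcal V}\}.\tag{11}$$

It determines inputs and triggering intervals together. Any feasible plan with objective value at most $Mr$ is *acceptable*. Exact minimization is unnecessary.

### B. Self-triggering scheduler

Time is divided into stages, and each stage into epochs of $M$ steps. A randomly chosen fraction of the epochs is *inspected*, meaning that the state is measured at every step.

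**Algorithm 1 (one stage).**

*Require:* a horizon $M$, a weight $h$, a length $L$ divisible by $M$, a probability $p\in(0,1]$, and candidates $W_1,\dots,W_K$ with levels $r_1\le\dots\le r_K$. One candidate must be $\mathcal W$.

Set $i=1$. In each of the $L/M$ epochs:

1. Using the current measurement and estimate, select an acceptable plan for $(W_i,r_i)$ by a deterministic rule.
2. Independently of the past, decide with probability $p$ to inspect the epoch.
3. Execute the plan, including its final measurement. Do not pass it the extra measurements from an inspection.
4. If the epoch was inspected, compute $G$ from the measured trajectory, counting only the plan's own samples. If $G>Mr_i$, increase $i$ by one.

The controller runs stages consecutively. Their data may differ, but $\mu$ and $\Gamma$ are fixed. Each sampling instant is decided at the preceding one, so the controller is self-triggered. The closed-loop cost (2) counts all samples, including inspections.

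### C. Recursive feasibility and closed-loop stability

**Assumption 1.** The set $\mathcal X_f\subseteq\mathcal X$ is a closed neighborhood of the origin, and $\ell_f$ is continuous. There are $\kappa_f:\mathcal X_f\to\mathcal U$, $\sigma_1,\sigma_f>0$ and $q\ge1$ such that:

1. $\ell(x,u)\ge\sigma_1\|x\|^q$ on $\mathcal X\times\mathcal U$;
2. $0\le\ell_f(x)\le\sigma_f\|x\|^q$ on $\mathcal X_f$;
3. for all $x\in\mathcal X_f$ and $w\in\mathcal W$, the state $x^+=\mathcal F(x,\kappa_f(x),w)$ lies in $\mathcal X_f$ and
$$\ell_f(x^+)-\ell_f(x)\le-\ell(x,\kappa_f(x))+\alpha(\|d\|).$$

For $q=1$ these are the conditions of [8, Assumption 1], with the regularity made explicit and without a positive lower bound on $\ell_f$.

**Lemma 2.** *Under Assumption 1, $\mathcal X_f\subseteq\mathcal X_N$, and $V$ is bounded by a constant $\bar V$ on $\mathcal X_N$ and infinite elsewhere. There are $\bar\sigma>\sigma_1$ and $\kappa:\mathcal X_N\to\mathcal U$ such that, with $\mu_0=1-\sigma_1/\bar\sigma$, all $x\in\mathcal X_N$ and $w\in\mathcal W$ satisfy*

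$$\sigma_1\|x\|^q\le\ell(x,\kappa(x))\le V(x)\le\bar\sigma\|x\|^q,\tag{12}$$

$$V(\mathcal F(x,\kappa(x),w))\le V(x)-\ell(x,\kappa(x))+\alpha(\|d\|)\le\mu_0V(x)+\alpha(\|d\|).\tag{13}$$

*Proof.* By induction, $V_n$ is bounded above on $\mathcal X_n$ and infinite elsewhere. Choosing $d=0$ in (5) shows that $V_n\ge0$. Suprema and minimization over the compact set $\mathcal U$ preserve lower semicontinuity, so each $V_n$ is lower semicontinuous and the infimum in (5) is attained.

Condition 3 gives $V_1\le V_0$. The recursion is monotone, so $V_{n+1}\le V_n$ for all $n$. In particular, $\mathcal X_f\subseteq\mathcal X_N$.

Let $\kappa(x)$ be a minimizer for $V_N(x)$, and write $x^+=\mathcal F(x,\kappa(x),w)$. Then

$$V(x^+)\le V_{N-1}(x^+)\le V(x)-\ell(x,\kappa(x))+\alpha(\|d\|).$$

Taking $d=0$ gives the middle inequality of (12).

Suppose $\mathcal X_f$ contains the ball of radius $r_f>0$ about the origin. On that ball, $V\le\ell_f\le\sigma_f\|x\|^q$. On the rest of $\mathcal X_N$, $V\le\bar V\|x\|^q/r_f^q$. This proves (12). Hence $\ell(x,\kappa(x))\ge(\sigma_1/\bar\sigma)V(x)$, which completes (13). ∎

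For the rest of this section, Assumption 1 holds, $\mu\in[\mu_0,1)$, $\Gamma\ge1$, and the estimator satisfies (3).

**Lemma 3.** *We have $0\le J_M^\circ(W)\le J_M(W)\le M\bar c$. The limit*

$$\rho(W)=\lim_{M\to\infty}\frac{J_M(W)}M=\inf_{M\ge1}\frac{J_M(W)}M\tag{14}$$

*exists and is nondecreasing in $W$. The same holds for $\rho^\circ$, defined from $J^\circ_M$.*

*Proof.* By (13), applying $\kappa$ with a sample at every step preserves $V(x_t)\le s_t$. This plan is stabilizing by (12), and the bounds follow.

Next, follow a stabilizing $M$-step plan by a stabilizing $M'$-step plan chosen according to the measured $x_M$. The envelope of the second plan starts at $V(x_M)\le s_M$, so it stays below the original envelope. The concatenation is therefore stabilizing.

Choosing both plans arbitrarily close to optimal gives $J_{M+M'}\le J_M+J_{M'}$. Safe plans concatenate in the same way. Fekete's subadditive lemma gives the limits, and monotonicity follows from (9). ∎

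**Theorem 1.** *Under Assumption 1, for every $x_0\in\mathcal X_N$, every admissible sequence and every outcome of the random choices, Algorithm 1 is well defined and an acceptable plan exists in each epoch. Moreover, $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$.*

*Proof.* Levels exist by Lemma 3. Suppose an epoch starts at $x\in\mathcal X_N$ with index $i$. Since $\Pi_M(x,\mathcal V)\subseteq\Pi_M(x,\hat{\mathcal V})$, the definition of a level supplies an acceptable plan.

By (3), condition (7) covers the realized sequence, whether or not that sequence lies in $W_i$. The constraints therefore hold during the epoch, and the next epoch starts in $\mathcal X_N$.

If $W_i=\mathcal W$, the objective in (11) also covers the realized sequence, so $G\le Mr_i$. The index never passes this candidate and hence never exceeds $K$. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $t\ge0$,*

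$$\sigma_1\|x_t\|^q\le\bar\sigma\mu^t\|x_0\|^q+\Gamma\sum_{j=0}^{t-1}\mu^{t-1-j}\alpha(\|d_j\|).\tag{15}$$

*In particular, the closed loop is ISS on $\mathcal X_N$, with bounds independent of $H$, the stage data and the random choices.*

*Proof.* Run (6) along the whole realized trajectory. Suppose $V(x_a)\le s_a$ at the start $a$ of an epoch, as holds for $a=0$. The envelope restarted from $V(x_a)$ stays below $s_t$. By (8), $\sigma_1\|x_t\|^q\le s_t$ throughout the epoch and $V(x_{a+M})\le s_{a+M}$.

Induction and (12) give (15). Consequently,

$$\|x_t\|\le\Big(\frac{\bar\sigma}{\sigma_1}\Big)^{1/q}\mu^{t/q}\|x_0\|+\Big(\frac{\Gamma\,\alpha(\sup_{j<t}\|d_j\|)}{\sigma_1(1-\mu)}\Big)^{1/q}.\qquad∎$$

**Remark 1.** A sharper analysis of the controller in [8] could not give Theorem 2. Take $x_{t+1}=u_t+d_t$, with $\mathcal U=[-1,1]$, $\mathcal D=[-1,3]$, $\mathcal X=\mathcal X_f=[-4,4]$ and $\ell=\ell_f=|x|$. Assumption 1 holds with $\kappa_f=0$ and $\alpha(s)=s$. Up to a constant, the min-max cost in [8] is a positively weighted sum of terms $\max_{d\in\mathcal D}|u_l+d|$. Every optimal input is $-1$, so $d\equiv0$ gives $x_t=-1$ for all $t\ge1$.

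**Remark 2.** If $\mathcal V\subseteq\eta(\mathcal V,\mathcal M)$, as for constant or rate-bounded parameters, $\mathcal X_N$ is the initial feasible set of [8]. Otherwise that set may be larger. Its additional points can first be steered to $\mathcal X_f$ in $N$ steps. They have norm at least $r_f$, so this changes only the constant $\bar\sigma$ in (15).

### D. Closed-loop performance

**Lemma 4.** *Consider one stage under any uncertainty law, with time counted from its start. Let $r_*$ be the smallest level among the candidates that contain $w_0,\dots,w_{L-1}$, and put $B=M\bar c+\bar h$. There is a random variable $Z\ge0$ such that*

$$C_T\le r_*T+B+Z\quad(0\le T\le L),\qquad \mathbb EZ\le\frac{(K-1)B}{p}+\lambda pL.\tag{16}$$

*Proof.* For epoch $e$, let $i_e$ be its index and $G_e$ its value of (10), counting only the plan's own samples. Let $b_e$ indicate an inspection. Let $\phi_e$ indicate the event $G_e>Mr_{i_e}$, whether or not it is observed. These quantities depend on finitely many binary choices, so they are measurable.

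While the candidate defining $r_*$ is active, acceptability gives $\phi_e=0$. The index never passes that candidate, and therefore

$$r_{i_e}\le r_*,\qquad \sum_e b_e\phi_e\le K-1.$$

Since $G_e\le B$ always, we also have $G_e\le Mr_*+B\phi_e$.

Sum this inequality over the epochs completed by time $T$. The terms in $h$ telescope and leave at most $\bar h$. Each inspection adds at most $\lambda M$, and an unfinished epoch costs at most $M\bar c$. The first part of (16) follows with

$$Z=B\sum_e\phi_e+\lambda M\sum_e b_e,$$

where both sums run over the entire stage.

The plan is selected before $b_e$ is drawn and ignores the extra measurements. The uncertainty law sees only states and inputs. Thus the trajectory during epoch $e$, and with it $\phi_e$, is determined by the earlier random choices. It is independent of $b_e$, which gives

$$p\,\mathbb E\sum_e\phi_e=\mathbb E\sum_e b_e\phi_e\le K-1.$$

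Together with $\mathbb E\sum_e b_e=pL/M$, this proves the second part. ∎

For nonempty $W$, define $\rho_+(W)=\lim_{\varepsilon\downarrow0}\rho(W^\varepsilon)$. This is the benchmark when $W$ is known up to an arbitrarily small tolerance.

**Theorem 3.** *Under Assumption 1, the following statements hold for every $x_0\in\mathcal X_N$ and every uncertainty law. The designs depend on neither, and each satisfies Theorems 1 and 2.*

*1) (Finite list.) Take $p=\min\{1,\sqrt{KB/(\lambda L)}\}$, with $p=1$ if $\lambda=0$. In the notation of Lemma 4,*

$$\mathbb E\,(C_L-r_*L)_+\le KB+2\sqrt{\lambda KBL}.\tag{17}$$

*2) (Fixed horizon.) For each $\varepsilon>0$ there are stage data, identical in all stages, such that every stage satisfies*

$$\mathbb E\,\big(C_L/L-\rho(S^\varepsilon)\big)_+\le\varepsilon.$$

*Here $C_L$ is the cost of that stage, and $S$ is the set of values taken by $w_t$ during it.*

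*3) (Growing horizons.) There is one sequence of stage data for which, almost surely,*

$$\limsup_{T\to\infty}\frac{C_T}T\le\rho_+(\Omega),\tag{18}$$

*where $\Omega$ is the set of accumulation points of the realized sequence $(w_t)$.*

*Proof.* 1) If $p<1$, the bound on $\mathbb EZ$ in (16) is at most $2\sqrt{\lambda KBL}$. If $p=1$, then $\lambda L\le KB$, so it is at most $(K-1)B+\sqrt{\lambda KBL}$. Both cases give (17).

2) Use the list $\mathfrak F_\varepsilon$, the weight $h=0$ and the levels $(J_M(W')+1)/M$. By (14), we can choose $M$ so that each level is at most $\rho(W')+\varepsilon/2$. Applying (4) to $S$ gives $r_*\le\rho(S^\varepsilon)+\varepsilon/2$. Choose $L$ so large that the right side of (17) is at most $\varepsilon L/2$, and choose $p$ as in 1).

3) List the members of $\bigcup_{m\ge1}\mathfrak F_{1/m}$ as $W^{(1)}=\mathcal W,W^{(2)},\dots$, allowing repetitions. In stage $j\ge1$, take

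$$M=j,\qquad L=j2^j,\qquad p=2^{-j/2},\qquad h=0.$$

Use the candidates $W^{(1)},\dots,W^{(j)}$, sorted by their levels $(J_j(\cdot)+1)/j$.

Let $Z_j$ be the variable of Lemma 4 for stage $j$. Then $\mathbb EZ_j\le2\bar c\,j^22^{j/2}$. Hence $\sum_j2^{-j}Z_j$ has finite expectation, and almost surely $Z_j=o(2^j)$.

Fix such an outcome. The terms $B+Z$ in (16), summed over the first $j$ stages, give

$$\sum_{i\le j}(i\bar c+Z_i)=o(2^j).$$

Every time $T$ in stage $j\ge2$ satisfies $T\ge2^{j-1}$. These terms therefore contribute $o(T)$ to $C_T$.

By compactness, $\Omega$ is nonempty and $\operatorname{dist}(w_t,\Omega)\to0$. Fix $m$ and choose $W'\in\mathfrak F_{1/m}$ with $\Omega^{1/(2m)}\subseteq W'\subseteq\Omega^{1/m}$. In all sufficiently late stages $j$, the set $W'$ is on the list and contains every $w_t$. In those stages,

$$r_*\le\frac{J_j(W')+1}{j}\longrightarrow\rho(W')\le\rho(\Omega^{1/m}).$$

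Summing (16) gives $\limsup_T C_T/T\le\rho(\Omega^{1/m})$. Letting $m\to\infty$ proves (18). ∎

**Remark 3.** By (14), $J_T(W)\ge T\rho(W)$ for every $T$. Thus stabilizing plans designed for $W$ cannot guarantee a smaller average than $\rho(W)$ from all initial states.

The tolerance in $\rho_+$ is often immaterial. The function $a\mapsto\rho(W^a)$ is monotone and $(W^a)^\varepsilon\subseteq W^{a+\varepsilon}$. Hence $\rho_+(W^a)=\rho(W^a)$ for all but countably many $a>0$.

For a constant parameter $v$, we have $\Omega\subseteq\{v\}\times\mathcal D$. The benchmark in (18) then uses the true parameter even if the measurements never identify it. For a drifting parameter, part 2) compares each stage with the benchmark for that stage's own range of values.

We next remove the stability requirement from the comparison.

**Theorem 4.** *Under Assumption 1, fix $\mu\in[\mu_0,1)$ and $\varepsilon>0$. There is $\Gamma_\varepsilon$ such that, for all $\Gamma\ge\Gamma_\varepsilon$ and all nonempty $W\subseteq\mathcal W$,*

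$$\rho_+(W)\le\max\{\lambda,\rho^\circ(W^\varepsilon)\}+\varepsilon.\tag{19}$$

*In particular, the right side with $W=\Omega$ almost surely bounds the long-run average cost of the controller in Theorem 3, part 3).*

*Proof.* By (4), it suffices to prove

$$\rho(W')\le\max\{\lambda,\rho^\circ(W')\}+\varepsilon$$

for each of the finitely many $W'\in\mathfrak F_\varepsilon$. Choose $R\ge1$ with $\mu_0^R\bar V\le\varepsilon/2$. Then choose $M$ so that all these sets satisfy

$$R\bar c+J^\circ_M(W')+1\le M(\rho^\circ(W')+\varepsilon).\tag{20}$$

Neither choice depends on $\Gamma$. Put

$$\bar s=\max\Big\{\bar V,\ \sigma_1\max_{x\in\mathcal X}\|x\|^q\Big\},\qquad\Gamma_\varepsilon=\max\Big\{1,\frac{2\bar s}{\varepsilon\mu^M}\Big\}.$$

For any $T$ and $x_0\in\mathcal X_N$, we build a $T$-step plan out of cycles. A cycle starting at time $a$ applies $\kappa$, sampling at every step, until the first time $\tau\ge a+R$ with $V(x_\tau)>\varepsilon$. If $\tau+M\le T$, it then runs a safe $M$-step plan whose cost on $\mathbb W_M(W')$ is at most $J^\circ_M(W')+1$, and a new cycle begins. If no such $\tau$ occurs by time $T-M$, it applies $\kappa$ until $T$.

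We check that this plan is stabilizing. The law $\kappa$ preserves $V(x_t)\le s_t$. At a switching time $\tau$, (13) and (6) give, for every admissible sequence,

$$\varepsilon<V(x_\tau)\le\mu_0^R\bar V+\sum_{j=a}^{\tau-1}\mu_0^{\tau-1-j}\alpha(\|d_j\|)\le\frac\varepsilon2+\frac{s_\tau}\Gamma.$$

Hence $s_t\ge\mu^M\Gamma\varepsilon/2\ge\bar s$ for $\tau\le t\le\tau+M$. Safety alone now gives $\sigma_1\|x_t\|^q\le s_t$ on this interval and $V(x_{\tau+M})\le s_{\tau+M}$. Conditions (7) and (8) follow by induction over the cycles.

Finally, take a sequence in $\mathbb W_T(W')$. Call a step *quiet* if $a+R\le t<\tau$ in its cycle, with $\tau=T$ if the threshold is not crossed. By (12), a quiet step costs at most $\lambda+\varepsilon$. A completed cycle has $R+M$ other steps, whose total cost is bounded by (20). The unfinished cycle has at most $R+M$ other steps. Therefore

$$J_T(W')\le T\big(\max\{\lambda,\rho^\circ(W')\}+\varepsilon\big)+(R+M)\bar c.$$

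Divide by $T$ and let $T\to\infty$. ∎

**Remark 4.** The benchmark $\rho^\circ$ applies to ISpS schemes of the type in [6], [8]. Consider any deterministic controller that satisfies the constraints from $\mathcal X_N$ and has, at each triggering instant, a feasible $N$-step policy reaching $\mathcal X_f$ for all uncertainties consistent with its data. At its last triggering instant not exceeding $T-N$, switch to that policy and then to $\kappa_f$. This produces a safe $T$-step plan and changes at most $N+H$ steps. The original controller's worst-case cost over $\mathcal X_N$ and $\mathbb W_T(W)$ is therefore at least $T\rho^\circ(W)-(N+H)\bar c$.

## V. Illustrative Examples

### A. Randomization and the order $\sqrt T$ are necessary

Consider the scalar plant with a constant parameter

$$x_{t+1}=\psi(x_t)u_tv+d_t,\qquad\psi(x)=\min\{|x|/2,1\}.\tag{21}$$

Let $\mathcal U=\mathcal V=[-1,1]$, $\mathcal D=[-1,3]$, $\mathcal X=\mathcal X_f=[-4,4]$ and $\ell=\ell_f=|x|$. Assumption 1 holds with $\kappa_f=0$, $\alpha(s)=s$ and $q=\sigma_1=\sigma_f=1$. Here $V=|x|$, and we take $\bar\sigma=2$, so $\mu_0=1/2$. Since $|x_{t+1}|\le\min\{4,|x_t|/2+|d_t|\}$, every plan is stabilizing.

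Let $H\ge2$, $0<\lambda\le1$, $x_0=2$, $r=2+\lambda/H$, and $W_\theta=\{\theta\}\times\mathcal D$ for $\theta=\pm1$.

**Proposition 1.** *For this plant:*

1. *$\rho_+(W_\theta)=r$, and $r$ is a level of $W_\theta$ for $M=H$ and a weight $h$ independent of $\theta$.*
2. *For every deterministic self-triggered controller, there are $\theta$ and a fixed sequence in $W_\theta$ such that $\limsup_T C_T/T\ge2+\lambda$.*
3. *For every randomized self-triggered controller and every $T$, there are $\theta$ and an uncertainty law with values in $W_\theta$ such that*
$$\mathbb EC_T-rT\ge\frac\lambda4\Big\lfloor\frac{\sqrt T}H\Big\rfloor.$$

*Proof.* 1) Put $h(x)=|x|-\psi(x)$. This function is nondecreasing in $|x|$ and equals $|x|-1$ for $|x|\ge2$.

If $u=-\theta$ and $|v-\theta|\le\varepsilon$, then $-2\le x^+\le3-\psi(x)+\varepsilon$. The upper bound is at least $2$, so $h(x^+)\le2-\psi(x)+\varepsilon$. Thus

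$$|x|+h(x^+)-h(x)\le2+\varepsilon.$$

Sampling every $H$ steps gives $\rho(W_\theta^\varepsilon)\le r+\varepsilon$. The case $\varepsilon=0$ shows that $r$ is a level. Conversely, $d\equiv3$ keeps $x_t\ge2$, and $n_T\ge T/H$. Hence $\rho(W_\theta)\ge r$.

For 2) and 3), fix a binary sequence $(\zeta_t)$ and use the law

$$v=\theta,\qquad d_t=3-(1-\zeta_t)(|u_t|+\theta u_t)\in[1,3].$$

By induction $x_t\ge2$, so $\psi(x_t)=1$ and

$$x_{t+1}=\begin{cases}3-|u_t|,&\zeta_t=0,\\3+\theta u_t,&\zeta_t=1.\end{cases}\tag{22}$$

In particular, $C_T\ge2T+\lambda n_T\ge rT$.

Fix the controller's random seed, if it has one. The run with $\zeta\equiv0$, which we call the *reference run*, does not depend on $\theta$. Let $I$ be a set of times that it does not sample, and put $\zeta_t=1$ exactly when $t+1\in I$. By (22) and induction, the measurements, sampling instants and inputs are unchanged for both values of $\theta$. At each time in $I$, the mean of the state over $\theta=\pm1$ is $3$.

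2) Let $I$ consist of all times not sampled in the reference run. A sampled step costs at least $2+\lambda$. An unsampled step has mean cost $3\ge2+\lambda$. The mean of $C_T$ over $\theta$ is thus at least $(2+\lambda)T$ for every $T$, which proves the bound for one value of $\theta$. The controller is deterministic, so the resulting disturbance is a fixed sequence.

3) Let $m=\lfloor\sqrt T\rfloor$. Call a sampling instant $t_k<T$ of the reference run *short* if $t_{k+1}-t_k<H$, and let $Q$ be the number of short instants. Then $T\le t_{n_T}\le Hn_T-Q$, so $C_T\ge rT+\lambda Q/H$. If $\mathbb EQ\ge m/2$, the claim follows.

Otherwise, take $m$ disjoint blocks of $m$ consecutive times in $[0,T-1]$. One of them contains no short instant with probability at least $1/2$. On that event, all sampling instants in the block are congruent modulo $H$, so at least $H-1\ge H/2$ residue classes in the block are unsampled.

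Consequently, some fixed residue class $I$ in the block is unsampled with probability at least $1/4$. It has at least $\lfloor m/H\rfloor$ elements.

Use the sequence $\zeta$ associated with $I$. For seeds whose reference run avoids $I$, the mean of $C_T$ over $\theta$ is at least $rT+|I|$. For all other seeds it is at least $rT$. Hence one value of $\theta$ gives $\mathbb EC_T-rT\ge\lfloor m/H\rfloor/4$, and the claim follows because $\lambda\le1$. ∎

In the worst case, a deterministic controller therefore loses the entire saving $\lambda(1-1/H)$ that self-triggering offers here. The controller of Theorem 3, part 3), retains that saving almost surely. Moreover, (17) applied to the list $W_1,W_{-1},\mathcal W$ with $M=H$ and $L=T$ gives expected excess cost $O(\sqrt T)$ for $T$ divisible by $H$. This matches the lower bound.

### B. ISS can require almost every sample

Let $a>1$ and $0<\delta\le1/4$, and consider

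$$x_{t+1}=\min\{\delta,a|u_t-x_t|\}+x_tv_t+d_t,$$

where $v_t$ varies freely in $[0,1/2]$. Take $\mathcal D=[-\delta,\delta]$, $\mathcal X=\mathcal X_f=\mathcal U=[-1,1]$ and $\ell=|x|$. Assumption 1 holds with $\ell_f=2|x|$, $\kappa_f(x)=x$, $\alpha(s)=2s$ and $q=\sigma_1=1$.

**Proposition 2.** *For all $\mu\in[\mu_0,1)$ and $\Gamma\ge1$,*

$$\rho^\circ(\mathcal W)\le4\delta+\frac\lambda H,\qquad\rho(\mathcal W)\ge\lambda\Big(1-\frac H{\log_2a}\Big).$$

*Hence $\lambda$ in (19) cannot be replaced by $c\lambda$ for any universal constant $c<1$.*

*Proof.* For every input, $|x_{t+1}|\le|x_t|/2+2\delta$. All plans are therefore safe, and sampling every $H$ steps gives the first bound.

Now take a stabilizing $T$-step plan at $(x_0,\mathcal V)$, with $x_0=\delta/4$, and let $d\equiv0$. By (8), $0\le x_t\le2x_0=\delta/2$ for all $t\le T$ and all parameter sequences. We construct such a sequence one sampling interval $[t,t+l]$ at a time.

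If $l=1$, choose $v_t=1/2$, so that $x_{t+1}\ge x_t/2$.

If $l\ge2$, then $u_{t+1}$ is fixed at time $t$. The choices $v_t=0$ and $v_t=1/2$ produce values of $x_{t+1}$ that differ by $x_t/2$. One of them gives $|u_{t+1}-x_{t+1}|\ge x_t/4$, and so $x_{t+2}\ge\min\{\delta,ax_t/4\}$. Since $x_{t+2}<\delta$, this forces $x_{t+2}\ge ax_t/4$. Choosing $v=1/2$ for the rest of the interval yields $x_{t+l}\ge a2^{-l}x_t$.

If $k$ intervals have length at least two, then $2x_0\ge x_T\ge a^k2^{-T}x_0$. Thus $k\le(T+1)/\log_2a$. At least $T-Hk$ intervals have length one, which proves the second bound.

For the last assertion, fix $\lambda>0$. Take $H$ large and $\delta$ small, and then take $a$ large. ∎

## VI. Conclusion

Under standard terminal conditions, we replaced ISpS at triggering instants by ISS at every instant for self-triggered adaptive min-max MPC. When the uncertainty cannot observe the sampling instants, the growing-horizon controller also attains the long-run min-max cost for arbitrarily small neighborhoods of the realized limit set, among controllers meeting the same robust specification. Randomized sampling is necessary for this property in general.

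The design optimizes over feedback plans, and its candidate lists can be very large. Tractable implementations with the same guarantees remain open.
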